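# Sharp error bounds for nearly invariant subspaces of switched linear systems

Claude

*Autonomous unpublished manuscript*

**Abstract.** Data-driven methods can certify that the matrices of a switched linear system are nearly block-triangular in some orthonormal basis. We ask how close the corresponding subspace must be to an exactly invariant one, and we determine the worst case. In dimension $n$, lower-left blocks of norm $\epsilon$ locate an invariant subspace to within $O(\epsilon^{1/\alpha})$, and the worst-case value of $\alpha$ is $2^{\Theta(n^2)}$. For two matrices with bounded integer entries, the threshold on $\epsilon$ below which an invariant subspace must exist nearby is $2^{-2^{\Theta(n^2)}}$. The guarantees follow from general results of real algebraic geometry. Our contribution is to show that two modes attain them, by packing a recurrence of length $\Theta(n^2)$ into a bounded number of matrix equations. We then show that the same behavior occurs for consensus over two strongly connected networks, while a Lyapunov certificate does control the dominant invariant subspace with linear accuracy.

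## I. Introduction

Invariant subspaces split a switched linear system into smaller systems that can be analyzed separately [3]. When no model is available, they have to be sought from observed trajectories. Building on data-driven stability analysis [2], Berger, Jungers and Wang [1] compute from such observations an orthonormal basis in which, with high confidence, all the modes have small lower-left blocks. They point out that this alone does not produce an invariant subspace, and in their two examples they rely on prior information about the system.

In this paper, we quantify that last step by answering two questions. For a fixed system, at what rate does a candidate approach the invariant subspaces as its lower-left blocks tend to zero? And if the system belongs to a finite class, such as the consensus networks on $n$ nodes, how small must these blocks be before an invariant subspace has to exist nearby?

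For a single matrix, such questions are classical [6]. Spectral separation gives an error proportional to the size $\epsilon$ of the lower-left block [4], [5], whereas a Jordan block gives an error of order $\epsilon^{1/n}$. A bound of order $\epsilon^{1/n}$ for Schur bases is stated in [7, Theorem 1.7], and stability for commuting matrices is studied in [8]. For arbitrary tuples, invariance is a system of quadratic equations in at most $n^2/4$ unknowns. The effective Łojasiewicz inequality [9] therefore gives an error $O(\epsilon^{1/\alpha})$ with $\alpha=2^{O(n^2)}$.

One may expect this count to be far too pessimistic, since the equations are highly structured. An $n\times n$ linear matrix inequality also has of the order of $n^2$ unknowns, yet its error exponent is $2^{O(n)}$ [12]. The closest tool we know for lower bounds is Reineke's encoding of projective varieties as varieties of invariant subspaces [11]. It can be applied to the classical chain $z_{j+1}=z_j^2$ (see [10, Example 13]). However, it spends at least one state coordinate per scalar unknown, so the chain it encodes has length $O(n)$.

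We show that the general bound is attained, up to the constant in the exponent, by two matrices with bounded integer entries. We store $m^2$ scalar unknowns in a few $m\times m$ matrices, using the clock-and-shift basis [14]. A matrix product then mixes the monomials we need with many cross terms. We make those terms small by a convexity argument, in the spirit of Strassen's degeneration of matrix multiplication [13]. The new ingredients are a recurrence whose exact solutions are unaffected by the cross terms, and a description of triangular matrices by a bounded number of matrix equations.

*Outline.* Section II defines the problem and states three intermediate theorems, from which the main result follows in Subsection II-D. Section III gives consequences for consensus and for Lyapunov certificates. The longer proofs are in the Appendix.

*Notation.* We write $\|\cdot\|$ for the Euclidean and spectral norms, $\|\cdot\|_F$ for the Frobenius norm, and $\mathbf 1$ for the all-ones vector. The orthogonal projector onto $\mathcal U$ is $\Pi_{\mathcal U}$. The gap $\theta(\mathcal U,\mathcal V)=\|\Pi_{\mathcal U}-\Pi_{\mathcal V}\|$ equals $1$ if the dimensions differ. It is at least $\max\{\operatorname{dist}(x,\mathcal V):x\in\mathcal U,\ \|x\|=1\}$, with equality if $\dim\mathcal V\le\dim\mathcal U$. The Fibonacci numbers are $\phi_1=\phi_2=1$, $\phi_3=2$, and so on.

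## II. Problem setting and main result

### A. Near block-triangularization and invariant subspaces

Let $\mathcal A=(A_1,\ldots,A_Q)$ be the modes of the system $\xi(t+1)=A_{\sigma(t)}\xi(t)$ on $\mathbb R^n$. A subspace is *invariant* if every mode maps it into itself. Let $\mathcal U$ have dimension $r$, with $0<r<n$. Take an orthogonal matrix $U=[U^{(1)},U^{(2)}]$ whose first $r$ columns span $\mathcal U$, and write

$$U^\top A_qU=\begin{bmatrix}A_q^{(11)}&A_q^{(12)}\\ A_q^{(21)}&A_q^{(22)}\end{bmatrix}.\tag{1}$$

**Definition 1.** The *defect* and the *error* of $\mathcal U$ are

$$\delta(\mathcal U)=\max_q\|A_q^{(21)}\|,\qquad \operatorname{err}(\mathcal U)=\min_{\mathcal V\text{ invariant}}\theta(\mathcal U,\mathcal V).$$

The *error exponent* $\alpha(\mathcal A,r)$ is the infimum of the $\alpha>0$ for which there is $C$ such that $\operatorname{err}(\mathcal U)^\alpha\le C\delta(\mathcal U)$ for all $\mathcal U$ of dimension $r$.

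For $Y\in\mathbb R^{(n-r)\times r}$, let $\mathcal G(Y)=\{(u,Yu):u\in\mathbb R^r\}$ be its graph. Since $\mathcal G(Y)$ is the kernel of $[-Y,I]$,

$$\frac{\|w-Yu\|}{\sqrt{1+\|Y\|^2}}\le\operatorname{dist}\big((u,w),\mathcal G(Y)\big)\le\|w-Yu\|.\tag{2}$$

With the blocks (1) taken in the same coordinates, define the Riccati residuals

$$R_q(Y)=A_q^{(21)}+A_q^{(22)}Y-Y\big(A_q^{(11)}+A_q^{(12)}Y\big).$$

Then (2) gives

$$\delta(\mathcal G(Y))\le\max_q\|R_q(Y)\|\le(1+\|Y\|^2)\,\delta(\mathcal G(Y)).\tag{3}$$

The following guarantees are direct consequences of [9] and [10].

**Proposition 1.** There is an absolute constant $C_0$ such that the following holds.

1. Every system satisfies $\alpha(\mathcal A,r)\le2\cdot9^{r(n-r)-1}$.
2. If the modes have integer entries in $[-\beta,\beta]$, $\beta\ge1$, then $\operatorname{err}(\mathcal U)\ge\frac12$ implies $\delta(\mathcal U)\ge(2\beta Q)^{-2^{C_0n^2}}$.

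*Proof.* See Appendix A. ∎

To move examples from one dimension to another, we use the next observation.

**Lemma 2.** Let $\mathcal W$ and $\mathcal W^\perp$ be invariant, and let $\mathcal U\subseteq\mathcal W$ have error $\eta$ for the system restricted to $\mathcal W$. If $\mathcal V$ is invariant and $\dim\Pi_{\mathcal W}\mathcal V\le\dim\mathcal U$, then some unit vector of $\mathcal U$ is at distance at least $\eta$ from $\mathcal V$.

*Proof.* The projector $\Pi_{\mathcal W}$ commutes with the modes, so $\Pi_{\mathcal W}\mathcal V$ is invariant. Hence some unit $x\in\mathcal U$ satisfies $\eta\le\operatorname{dist}(x,\Pi_{\mathcal W}\mathcal V)\le\operatorname{dist}(x,\mathcal V)$. ∎

### B. A recurrence that tolerates cross terms

Our examples are built on the recurrence $z_{j+1}z_{j-2}=z_j^2$. Read forward, it produces doubly exponential decay. Read backward, it propagates zeros. Both properties survive the perturbations that matrix products will introduce.

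Let $K\ge4$ and $z=(z_0,\ldots,z_{K-1})\in\mathbb C^K$, and set $z_j=0$ for all other indices. Given complex numbers $c_{j,d}$ with $|c_{j,d}|\le1$, define for $2\le j\le K+1$

$$\begin{aligned}f_j(z)&=z_j^2-z_{j+1}z_{j-2}+g_j(z),\\ g_j(z)&=\sum_{d\in\mathbb Z\setminus\{0\}}c_{j,d}\,\big(z_{j+4d}\,z_{j-4d}-z_{j+1+4d}\,z_{j-2-4d}\big).\end{aligned}\tag{4}$$

**Theorem 3.** For every choice of the $c_{j,d}$:

1. If all the $f_j(z)$ vanish, then $z_j=0$ for all $j\ge2$.
2. For each $\tau\in(0,\frac1{16}]$, there is $z$ with $z_0=1$, $z_2=\tau^3$ and $|z_{j+1}|\le\tau|z_j|$ for $j\ge0$, such that $f_j(z)=0$ for $j\ne K-1$ and $4|f_{K-1}(z)|\le\tau^{\phi_K}$.

*Proof.* See Appendix B. ∎

### C. Packing the recurrence into two modes

We now express (4), with $K=m^2$, by a number of $m\times m$ matrix equations that does not grow with $m$.

**Definition 2.** A *short system* is a fixed finite list of equations, built by sums, differences and products from unknown matrices and coefficient matrices. For each $m=2^\ell\ge4$, the unknowns range over $\mathbb C^{m\times m}$, and each coefficient is a prescribed matrix in $\{0,\pm1\}^{m\times m}$. The *size* of an assignment of the unknowns is their largest norm. Its *residual* is the largest norm of the difference between the two sides of an equation.

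Transposition and entrywise products are not allowed operations.

**Theorem 4.** There are a short system, with a distinguished unknown $X_2$, and an integer $\kappa$ such that for every $m$:

1. Every solution has $X_2=0$.
2. For each $\tau\in(0,\frac1{16}]$, there is an assignment with size at most $m^\kappa$, residual at most $\tau^{\phi_{m^2}}$, and $\|X_2-\tau^3I\|\le\tau^3/2$.

*Proof.* See Appendix C. ∎

Any short system can in turn be realized by two modes in dimension $O(m)$.

**Theorem 5.** Fix a short system and an integer $\kappa$. There is an integer $M$ such that, for all large $m$, there exist:

- dimensions $r,k\le Mm$ and a number $\lambda\in(0,1]$;
- two modes on $\mathbb R^{r+k}$ with integer entries in $[-M,M]$;
- for each unknown $X$, two designated $m\times m$ blocks of the matrices $Y\in\mathbb R^{k\times r}$.

Say that $Y$ *encodes* the assignment for which these blocks are $\lambda\operatorname{Re}X$ and $\lambda\operatorname{Im}X$. The above objects satisfy:

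1. If $\mathcal G(Y)$ is invariant, then $Y$ encodes a solution.
2. Every assignment with size at most $m^\kappa$ and residual at most $\epsilon$ is encoded by some $Y$ with $\|Y\|\le\frac1{10}$ and $\delta(\mathcal G(Y))\le\epsilon$.

*Proof.* See Appendix D. ∎

### D. Main result

**Theorem 6 (Main result).** There are absolute constants $c>0$ and $M,p_0\in\mathbb N$ with the following property. Whenever $p=\min\{r,n-r\}\ge p_0$, each statement below holds for some pair $\mathcal A$ of $n\times n$ matrices with integer entries in $[-M,M]$.

1. The error exponent satisfies $\alpha(\mathcal A,r)\ge2^{cp^2}$.
2. Some subspace $\mathcal U$ of dimension $r$ satisfies
$$\delta(\mathcal U)\le2^{-2^{cp^2}}\qquad\text{and}\qquad\operatorname{err}(\mathcal U)\ge0.99.$$

In particular, for $r=\lfloor n/2\rfloor$, both parts of Proposition 1 are optimal up to the constant multiplying $n^2$.

*Proof.* We first work in the dimensions supplied by Theorem 5, and write $\phi=\phi_{m^2}$.

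Apply Theorem 5 to the short system of Theorem 4. For each $\tau\in(0,\frac1{16}]$, we obtain $Y_\tau$ with $\|Y_\tau\|\le\frac1{10}$, such that $\mathcal U_\tau=\mathcal G(Y_\tau)$ has defect at most $\tau^\phi$. Let $\mathcal V$ be an invariant subspace of the same dimension.

If $\mathcal V$ is not a graph, it contains a unit vector $(0,w)$. By (2),

$$\theta(\mathcal U_\tau,\mathcal V)\ge1.01^{-1/2}>0.99.\tag{5}$$

If $\mathcal V=\mathcal G(Y')$, then $Y'$ encodes a solution, in which $X_2=0$. Hence $\Delta=\|Y'-Y_\tau\|\ge\lambda\tau^3/2$. Choose a unit vector $u$ with $\|(Y'-Y_\tau)u\|=\Delta$. The vector $(u,Y'u)$ has norm at most $1.1+\Delta$, so (2) gives

$$\theta(\mathcal U_\tau,\mathcal V)\ge\frac{0.99\,\Delta}{1.1+\Delta}\ge\frac{\lambda\tau^3}4.$$

Thus $\operatorname{err}(\mathcal U_\tau)\ge\lambda\tau^3/4$. The modes and $\lambda$ do not depend on $\tau$, so letting $\tau\to0$ shows that the error exponent is at least $\phi/3$.

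For the second statement, add an unknown $X'$ and the equation $X_2X'=I$. The new short system has no solution. At $\tau=\frac1{16}$, the assignment of Theorem 4 extends by $X'=X_2^{-1}$, which has norm at most $2^{13}$. Apply Theorem 5 again, increasing $\kappa$ if needed. No graph is now invariant, so (5) yields a subspace with error at least $0.99$ and defect at most $16^{-\phi}$.

It remains to adjust the dimensions. Appending a zero diagonal block to both modes increases the codimension of a candidate. It preserves the defect and, by Lemma 2, does not decrease the error. The substitution $(A_q,\mathcal U)\mapsto(A_q^\top,\mathcal U^\perp)$ preserves defect and error, so the dimension of a candidate can be increased in the same way. Let $M$ serve for both constructions, and let $m$ be the largest power of two with $Mm\le p$. Then $m>p/(2M)$, and $\phi\ge2^{m^2/2-1}$ gives both statements. ∎

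Three points delimit the result.

- The constants are not optimized, and the theorem says nothing about the small dimensions used in the examples of [1].
- The systems do have invariant subspaces. In the second statement, each one of dimension $r$ makes a principal angle of more than $81^\circ$ with the candidate.
- The theorem limits what can be inferred from a bound on the defect. It is not a sample-complexity lower bound for methods that identify the modes exactly.

## III. Application to consensus and Lyapunov certificates

### A. Consensus over a switching network

In the consensus model of [1], each mode is a directed graph. Every node replaces its value by the average over itself and the nodes it listens to. A candidate $\mathcal U$ is validated by fixing $P=I-\Pi_{\mathcal U}$ and checking

$$y_i^\top Py_i\le\gamma^2x_i^\top Px_i,\qquad i=1,\ldots,N,\tag{6}$$

where the $x_i$ are uniform on the unit sphere and $y_i=A_{q_i}x_i$. This class of systems is already as ill-conditioned as the general one.

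**Proposition 7.** There is $c'>0$ such that, for all large $n$, each statement below holds for the consensus system of some pair of strongly connected graphs on $n$ nodes.

1. For some $r$, $\alpha(\mathcal A,r)\ge2^{c'n^2}$.
2. Some subspace containing $\mathbf 1$ has error at least $0.9$ and defect at most $2^{-2^{c'n^2}}$. For $\gamma=\frac12$ and any $N\le2^{2^{c'n^2}}$, it passes (6) with probability at least $0.99$.

*Proof.* Let $B_1,B_2$ be given by the corresponding part of Theorem 6, in dimension $\nu=\lfloor n/(20(M+1))\rfloor$ and for subspaces of dimension $\lfloor\nu/2\rfloor$.

Create *inner nodes* $(i,s,g)$, with $1\le i\le\nu$, $s=\pm1$ and $g\in\mathbb Z_{M+1}$. There are at most $n/10$ of them. Call the remaining $d\ge0.9n$ nodes *hubs*, and order them. In graph $q$, node $(i,s,g)$ listens to

$$\big(j,\ s\operatorname{sign}(B_q)_{ij},\ g+t\big),\qquad1\le j\le\nu,\quad1\le t\le|(B_q)_{ij}|.$$

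It also listens to the first hubs, as many as are needed for its average to have exactly $d$ terms. This requires at least one hub. Each hub listens to every other node, so both graphs are strongly connected.

Let $\mathcal W$ consist of the vectors equal to $sx_i$ at $(i,s,g)$ and to zero at the hubs, for $x\in\mathbb R^\nu$. This identifies $\mathcal W$ with $\mathbb R^\nu$ by a multiple of an isometry, and $A_q$ acts on $\mathcal W$ as $(I+B_q)/d$. The maps $s\mapsto-s$ and $g\mapsto g+1$ generate a group of automorphisms of both graphs, and $\Pi_{\mathcal W}$ is a linear combination of its elements. Hence $\mathcal W^\perp$ is invariant too.

Take $\mathcal U\subseteq\mathcal W$, with defect $\epsilon$ and error $\eta$ for $(B_1,B_2)$. Then $\mathcal U'=\mathcal U\oplus\operatorname{span}\{\mathbf 1\}$ has defect $\epsilon/d$. We claim that

$$\operatorname{err}(\mathcal U')\ge\min\{0.9,\eta\}.\tag{7}$$

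Let $\mathcal V$ be invariant, of the same dimension as $\mathcal U'$. If $\mathbf 1\in\mathcal V$, then $\dim\Pi_{\mathcal W}\mathcal V\le\dim\mathcal U$, and Lemma 2 applies. Otherwise, use $A_1^t\to\mathbf 1\pi^\top$, where $\pi$ is the stationary distribution of the primitive stochastic matrix $A_1$. This forces $\mathcal V\subseteq\pi^\perp$. Since $\pi^\top=\pi^\top A_1$ is a convex combination of rows of $A_1$, we have $\|\pi\|\le d^{-1/2}$. Therefore $\operatorname{dist}(\mathbf 1/\sqrt n,\mathcal V)\ge\sqrt{d/n}>0.9$. This proves (7), and with it the claims on exponent, error and defect.

Finally, $\|A_q-\mathbf 1\mathbf 1^\top/n\|_F^2\le n/d-1\le\frac19$. For $P=I-\Pi_{\mathcal U'}$ and any unit vector $x$, it follows that

$$\|PA_qx\|\le\delta(\mathcal U')+\tfrac13\|Px\|.$$

A violation of (6) with $\gamma=\frac12$ thus requires $\|Px\|<6\delta(\mathcal U')$. A coordinate of a uniform unit vector has density at most $\sqrt n/2$, so this event has probability at most $6\sqrt n\,\delta(\mathcal U')$. A union bound completes the proof, after decreasing $c'$. ∎

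This does not contradict [1], whose guarantee concerns the blocks in (1). Nor do we claim that this $P$ minimizes the semidefinite program of [1]. The proposition concerns validation with $P$ fixed.

### B. The dominant invariant subspace

The certificate of [1] contains more than a bound on the defect. It provides an invertible diagonal matrix $\Lambda$, with $\|\Lambda\|\le1$, such that for all $q$,

$$\|\Lambda A_q^{(21)}\|\le\epsilon\gamma,\qquad\|\Lambda A_q^{(22)}\Lambda^{-1}\|\le\sqrt{1+\epsilon^2}\,\gamma.\tag{8}$$

We now identify a part of the candidate that this does control.

Call an invariant subspace $\mathcal V$ *$\gamma$-attracting* if the system induced on $\mathbb R^n/\mathcal V$ has joint spectral radius at most $\gamma$; we include $\mathcal V=\mathbb R^n$. The joint spectral radius of a block-triangular system is the largest among its diagonal blocks [3]. The quotient by an intersection embeds in the direct sum of the quotients, so $\gamma$-attracting subspaces are closed under intersection. Let $\mathcal D$ be the smallest one, which we call *dominant*.

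**Proposition 8.** There is $C$, depending only on $\mathcal A$, $\gamma$ and $r$, such that (8) implies $\|\Lambda U^{(2)\top}x\|\le C\epsilon\|x\|$ for all $x\in\mathcal D$. If moreover $\dim\mathcal D=r$, then $\operatorname{err}(\mathcal U)\le C\|\Lambda^{-1}\|\epsilon$.

*Proof.* Assume $\mathcal D\ne\{0\}$. In analogy with Stewart's separation [4], let $\mu$ be the minimum of $\max_q\|ZA_q|_{\mathcal D}-B_qZ\|$ over linear maps $Z:\mathcal D\to\mathbb R^{n-r}$ of norm one and matrices $B_q$ of norm at most $\gamma$.

If $\mu=0$, the kernel of a minimizer $Z$ is invariant and strictly contained in $\mathcal D$. The system on $\mathcal D/\ker Z$ is similar to a restriction of $(B_q)$. Thus $\ker Z$ is $\gamma$-attracting, a contradiction. Hence $\mu>0$.

Now take $Z=\Lambda U^{(2)\top}|_{\mathcal D}$ and $B_q=(1+\epsilon^2)^{-1/2}\Lambda A_q^{(22)}\Lambda^{-1}$. By (1) and (8),

$$\mu\|Z\|\le\epsilon\gamma+\big(\sqrt{1+\epsilon^2}-1\big)\gamma\|Z\|\le2\epsilon\gamma.$$

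So $C=2\gamma/\mu$ works. The last claim follows from $\operatorname{dist}(x,\mathcal U)=\|U^{(2)\top}x\|$. ∎

For a fixed system and bounded $\|\Lambda^{-1}\|$, a certified candidate therefore contains $\mathcal D$ up to $O(\epsilon)$. The large exponents can only arise from its additional directions.

## IV. Conclusions

We determined, up to the constant in the exponent, how much accuracy can be lost in passing from a near block-triangularization to an invariant subspace. Two $n\times n$ modes can be as ill-conditioned as a general quadratic system in $\Theta(n^2)$ unknowns, even when they are consensus matrices. The exponent drops to at most one for candidates that carry a well-conditioned Lyapunov certificate and have the dimension of the dominant subspace.

We leave open the unbalanced regime $r\ll n$, where our bounds on the logarithm of the worst exponent are of order $r^2$ and $rn$. It would also be interesting to know the worst case for undirected networks.

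## Appendix

### A. Proof of Proposition 1

*Part 1.* We use [9, Corollary 6]: if $F$ is a real polynomial map of degree $d$ on $\mathbb R^\nu$ with $F(0)=0$, then for some $C$ and all $y$ near $0$,

$$\operatorname{dist}(y,F^{-1}(0))^{d(6d-3)^{\nu-1}}\le C\|F(y)\|.$$

By compactness of the Grassmannian, it suffices to argue near an invariant subspace, which we take to be $\mathcal G(0)$. Apply the inequality to $F=(R_q)_q$, with $d\le2$ and $\nu=r(n-r)$. The claim follows from (3) and $\theta(\mathcal G(Y),\mathcal G(Y'))\le\|Y-Y'\|$.

*Part 2.* We use [10, Theorem 1]. Let $T\subseteq\mathbb R^\nu$, $\nu\ge2$, be defined by $s$ polynomial equations and non-strict inequalities, and let $g$ be a polynomial. Suppose that all these polynomials have integer coefficients bounded by $\beta'$, and degrees bounded by an even number $d$. A nonzero minimum of $g$ on a compact connected component of $T$ then has absolute value at least

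$$\big(2^{4-\nu/2}\max\{\beta',2\nu+2s\}\,d^\nu\big)^{-\nu2^\nu d^\nu}.$$

Round the entries of $4n\Pi_{\mathcal U}$ to obtain an integer matrix $J$, and set

$$T=\{P:P=P^\top=P^2,\ \|4nP-J\|_F^2\le n^2\},\qquad g(P)=\sum_q\|(I-P)A_qP\|_F^2.$$

The compact set $T$ contains $\Pi_{\mathcal U}$ and lies within distance $\frac38$ of it. As $\operatorname{err}(\mathcal U)\ge\frac12$, the function $g$ is positive on $T$. Apply the bound with $\nu=n^2$, $d=4$, $s=O(n^2)$ and $\beta'\le Q\beta^2n^{O(1)}$, and use $g(\Pi_{\mathcal U})\le Qn\,\delta(\mathcal U)^2$. ∎

### B. Proof of Theorem 3

Every monomial of $f_j$ other than $z_j^2$ contains a variable of index larger than $j$. Hence $f_K=f_{K+1}=0$ identically, $f_{K-1}=z_{K-1}^2$, and Part 1 follows by downward induction.

For Part 2, let $\eta=(\eta_2,\ldots,\eta_{K-2})$ range over the polydisc $|\eta_j|\le\frac12$. Define $z=z(\eta)$ by

$$z_0=1,\quad z_1=\tau,\quad z_2=\tau^3,\qquad z_{j+1}=(1+\eta_j)\frac{z_j^2}{z_{j-2}}\quad(2\le j\le K-2).$$

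These numbers are nonzero and continuous in $\eta$. The ratios $\rho_j=|z_{j+1}/z_j|$ satisfy $\rho_0=\tau$, $\rho_1=\tau^2$ and $2\rho_j\le(2\rho_{j-1})(2\rho_{j-2})$. By induction,

$$2\rho_j\le(2\tau)^{\phi_{j+2}},\qquad0\le j\le K-2.\tag{9}$$

In particular $\rho_j\le\tau$, and so $\rho_j\le2\tau\rho_{j-1}\le\rho_{j-1}/8$ for $j\ge1$. Moving two indices apart therefore shrinks a product:

$$|z_{i-1}z_{i'+1}|=\frac{\rho_{i'}}{\rho_{i-1}}|z_iz_{i'}|\le\tfrac18|z_iz_{i'}|,\qquad1\le i\le i'\le K-2.\tag{10}$$

Fix $2\le j\le K-2$. The monomials of the first kind in $g_j$ are $z_{j-t}z_{j+t}$ with $t=4|d|$, and each $t$ occurs at most twice. Those of the second kind are $z_{j-2-t}z_{j+1+t}$, with $t=4d$ if $d>0$ and $t=4|d|-3$ if $d<0$. There each $t\ge1$ occurs at most once. Monomials with an index out of range vanish. By (10) and $\sum_{t\ge1}8^{-t}=\frac17$,

$$|g_j(z)|\le\tfrac27|z_j|^2+\tfrac17|z_{j-2}z_{j+1}|\le\big(\tfrac27+\tfrac3{14}\big)|z_j|^2=\tfrac12|z_j|^2.$$

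Thus $\eta\mapsto(g_j(z)/z_j^2)_j$ maps the polydisc continuously into itself, and Brouwer's theorem gives a fixed point. At that point, $f_j=g_j-\eta_jz_j^2=0$ for $2\le j\le K-2$. Finally, by (9),

$$4|f_{K-1}|=4|z_{K-1}|^2\le(2\rho_{K-2})^2\le(4\tau^2)^{\phi_K}\le\tau^{\phi_K}.\qquad∎$$

### C. Proof of Theorem 4

Index rows and columns by $0,\ldots,m-1$, and let $h=m/2$. Let $\mathcal T(X)$ be the lower triangular part of $X$, including the diagonal. We first show that a short system can compute $\mathcal T$.

**Lemma 9.** There is a short system in $D$, $X$, $X'$ and auxiliary unknowns with the following property. Let $D=\operatorname{diag}(\omega^j)_j$, with $\omega$ a primitive $m$-th root of unity, and let $X$ be arbitrary. Then every solution has $X'=\mathcal T(X)$. Moreover, there is a solution in which $X'$ and the auxiliary unknowns have norm at most $m^2\|X\|_F$.

*Proof.* For four $h\times h$ matrices, let $\mathcal I(M_{00},M_{11},M_{01},M_{10})$ be their interleaving: its entry $(2i+e,2j+e')$ is $(M_{ee'})_{ij}$. Split two unknowns $Z,V$ into $h\times h$ blocks, and consider

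$$Z^{(21)}=V^{(21)}=0,\qquad V=\mathcal I\big(Z^{(11)},Z^{(22)},V^{(11)},V^{(22)}\big).\tag{11}$$

This is a short system, because each block is selected and placed by left and right multiplication with $0/1$ matrices.

Define the *depth* of an off-diagonal position $(i,j)$ as the length of the common prefix of the $\ell$-digit binary expansions of $i$ and $j$. The positions of positive depth are those in the two diagonal blocks. The interleaving in (11) copies such an entry to a position obtained by deleting the first digit of each index and appending a last digit. The new position is on the same side of the diagonal, and its depth is smaller by one. This has two consequences.

*(a) Equations (11) force $Z$ to be upper triangular.* Otherwise, take a nonzero entry of $Z$ or $V$ below the diagonal with the least depth. That depth is positive, since $Z^{(21)}=V^{(21)}=0$. The copy of this entry in $V$ contradicts minimality.

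*(b) Every strictly upper triangular $Z$ satisfies (11) for some $V$ with $\|V\|_F\le\ell\|Z\|_F$.* The map $\mathcal K(V)=\mathcal I(0,0,V^{(11)},V^{(22)})$ does not increase the Frobenius norm. It preserves strictly upper triangular matrices, and $\mathcal K^\ell$ vanishes on them. So we can take

$$V=\sum_{t=0}^{\ell-1}\mathcal K^t\big(\mathcal I(Z^{(11)},Z^{(22)},0,0)\big).$$

Now impose (11), with separate auxiliary unknowns, on $Z^+$ and on $JZ^-J$, where $J$ reverses the order of the coordinates. With $[D,Z]=DZ-ZD$, add

$$[D,Z^0]=0,\qquad X'=Z^0+[D,Z^-],\qquad X=X'+[D,Z^+].$$

The matrix $Z^0$ is diagonal. By (a), $[D,Z^+]$ is strictly upper triangular and $[D,Z^-]$ is strictly lower triangular. Hence $X'=\mathcal T(X)$. Conversely, take for $Z^0$ the diagonal of $X$, and for $Z^\pm$ the strictly triangular matrices with entries $X_{ij}/(\omega^i-\omega^j)$. The norm bound follows from (b) and $|\omega^i-\omega^j|\ge4/m$. ∎

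We now construct the short system of Theorem 4. It uses $\mathcal T$ a bounded number of times, and each use stands for a copy of the system of Lemma 9.

*Step 1: The basis.* Let $S$ be the cyclic shift, $Se_j=e_{j+1\bmod m}$, and let $E=e_0e_0^\top$. All powers of $S$ are admissible coefficients. Impose

$$\begin{gathered}\Omega S=S\Omega,\quad\Omega E=E\Omega,\quad DS=\Omega SD,\quad DE=E,\quad DS^hE=-S^hE,\\ FS=DF,\quad FE=\mathbf 1e_0^\top,\quad DD'=I,\quad FF'=I.\end{gathered}$$

The first line gives, successively, $\Omega=\omega I$, $D=\operatorname{diag}(\omega^j)_j$ and $\omega^h=-1$. As $m$ is a power of two, $\omega$ is a primitive $m$-th root of unity. The second line gives $F=(\omega^{ij})_{i,j}$ and makes $D^{-1}$ and $F^{-1}$ available. Every primitive root yields a solution.

The unitary matrices $W_{a,b}=S^aD^b$, for $a,b\in\mathbb Z_m$, form a basis of $\mathbb C^{m\times m}$. They satisfy

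$$W_{a,b}W_{a',b'}=\omega^{a'b}W_{a+a',b+b'},\qquad F^{-1}W_{a,b}F=D^{-a}S^b.\tag{12}$$

*Step 2: Two filters.* Let $G$ be the diagonal projector onto the coordinates $j\ge h$, and set

$$\mathcal P(X)=\mathcal T(X)-\mathcal T(XS^h)S^h+XG.$$

In a column $j<h$, this map keeps the rows $j\le i<j+h$. In a column $j\ge h$, it keeps the rows $i\ge j$ and $i<j-h$. So it keeps exactly the entries with $(i-j)\bmod m<h$. In other words, it fixes $W_{a,b}$ for $0\le a<h$ and annihilates the other basis matrices. By (12),

$$\mathcal B(X)=F\,\mathcal P\big(F^{-1}\mathcal P(X)F\big)F^{-1}$$

fixes $W_{a,b}$ for $0\le a,b<h$ and annihilates the others.

Conjugation by the involutions $D^h=\operatorname{diag}((-1)^j)_j$ and $S^h$ multiplies $W_{a,b}$ by $(-1)^a$ and $(-1)^b$, respectively. Both are admissible coefficients. Hence

$$\mathcal E(X)=X+D^hXD^h+S^hXS^h+S^hD^hXD^hS^h$$

multiplies $W_{a,b}$ by $4$ if $a$ and $b$ are both even, and annihilates it otherwise.

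*Step 3: The sequence.* Introduce $X_0,\ldots,X_6$ and impose

$$\begin{aligned}X_e&=\mathcal B(X_e),&&e=0,1,2,3,\\ X_{e+4}&=\mathcal B\big(S^{-1}X_e+S^{h-1}X_eD^{-1}\big),&&e=0,1,2.\end{aligned}\tag{13}$$

Number the pairs $0\le a,b<h$ by $s=a+hb$. The map in the second line sends $W_{a,b}$ to $W_{a-1,b}$ if $a\ge1$, to $W_{h-1,b-1}$ if $a=0<b$, and to zero if $a=b=0$. It therefore lowers $s$ by one. With $K=m^2$ and $z_j=0$ for $j\ge K$, equations (13) say exactly that, for some $z\in\mathbb C^K$,

$$X_e=\sum_{0\le a,b<h}z_{4(a+hb)+e}\,W_{a,b},\qquad e=0,\ldots,6.\tag{14}$$

*Step 4: The recurrence.* The last equations are

$$\mathcal E\big(X_e^2-X_{e+1}X_{e-2}\big)=0,\qquad e=2,3,4,5.\tag{15}$$

When two matrices (14) are multiplied, the indices in (12) add up to at most $m-2$, so no reduction modulo $m$ occurs. Two pairs with sum $(2a,2b)$ have numbers $s+d$ and $s-d$, where $s=a+hb$. Each $d$ occurs at most once, with a coefficient of modulus one, and $d=0$ occurs with coefficient $\omega^{ab}$. Consequently,

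$$\mathcal E\big(X_e^2-X_{e+1}X_{e-2}\big)=4\sum_{0\le a,b<h}\omega^{ab}\,f_{4(a+hb)+e}(z)\,W_{2a,2b}.\tag{16}$$

Here the $f_j$ have the form (4), with coefficients $c_{j,d}$ of modulus $0$ or $1$ that do not depend on $z$. As $e$ runs from $2$ to $5$, each index $j=2,\ldots,K+1$ appears exactly once.

In any solution, all the $f_j(z)$ thus vanish. Theorem 3 and (14) give $X_2=0$, which is Part 1.

For Part 2, fix $\omega$ and take $z$ from the second part of Theorem 3. Define the $X_e$ by (14), and the auxiliary unknowns by Lemma 9. Since $\|X_e\|\le\sum_j|z_j|\le2$ and the lemma is used a bounded number of times, the size is at most $m^\kappa$ for an absolute $\kappa$. The only equation that fails is (15) for $e=3$. By (16), its residual is $4|f_{K-1}(z)|\le\tau^{\phi_K}$. Lastly, $\|X_2-\tau^3I\|\le\sum_{j\ge6}|z_j|\le\tau^3/2$. ∎

### D. Proof of Theorem 5

All implicit constants depend only on the short system and on $\kappa$.

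*Step 1: Elementary equations.* Separate real and imaginary parts, and introduce an unknown for each coefficient and each intermediate result. Treat a minus sign as a product with $-I$. This gives a bounded number of real equations of the forms

$$X_i=C,\qquad X_i+X_j=X_l,\qquad X_iX_j=X_l,$$

with $C\in\{0,\pm1\}^{m\times m}$. An assignment as in Part 2 extends to one of size at most $m^{\kappa'}$, for a fixed integer $\kappa'\ge0$. In it, only equations of the form $X_i=0$ may fail, each by at most $\epsilon$.

*Step 2: Scaling.* Let $H=\begin{bmatrix}1&1\\1&-1\end{bmatrix}^{\otimes\ell}$, so that $H^2=mI$. With $t=2\kappa'+2$, add unknowns $L_1,\ldots,L_t$ and the equations $HL_1=I$ and $HL_{j+1}=L_j$. They force $L_j=H^{-j}$, and in particular $L_t=\lambda I$ with $\lambda=m^{-\kappa'-1}$. In the unknowns $Y_i=\lambda X_i$, the elementary equations become

$$Y_i=CL_t,\qquad[Y_i,\ Y_j]\begin{bmatrix}I\\I\end{bmatrix}=Y_l,\qquad[Y_i,\ -L_t]\begin{bmatrix}Y_j\\Y_l\end{bmatrix}=0.$$

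Treat each block row and block column of unknowns as a new rectangular unknown. Tie it to each of its two blocks by multiplication with a signed selection matrix.

Rename all the unknowns $Y_1,\ldots,Y_v$, with $Y_i\in\mathbb R^{k_i\times r_i}$ and $k_i,r_i\in\{m,2m\}$. Every equation now involves at most two unknowns, and has the form

$$C_{21}+C_{22}Y_j=Y_i\,(C_{11}+C_{12}Y_j),\tag{17}$$

with coefficient entries in $\{0,\pm1\}$. We may assume that each ordered pair $(i,j)$ carries at most one equation. Indeed, for each equation we can create a fresh unknown $Y_{i'}$, impose $Y_{i'}=Y_i$ on the pair $(i,i')$, and move the equation to the pair $(i',j)$. The number $v$ stays bounded. An assignment as in Part 2 yields $\|Y_i\|=O(m^{-1/2})$ for all $i$, with residuals at most $\lambda\epsilon$.

*Step 3: The two modes.* Let $r=\sum_ir_i$ and $k=\sum_ik_i$. The first mode is diagonal, with

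$$A_1^{(11)}=\operatorname{diag}(iI_{r_i})_{i=1}^v,\qquad A_1^{(22)}=\operatorname{diag}(iI_{k_i})_{i=1}^v.$$

For $a,b\in\{1,2\}$, the block $(i,j)$ of $A_2^{(ab)}$ is the coefficient $C_{ab}$ of the equation carried by $(i,j)$, or zero if there is none. The entries of both modes are bounded by $v$, and $r,k\le2vm$.

The block $(i,j)$ of $R_1(Y)$ is $(i-j)Y_{ij}$. Hence $R_1(Y)=0$ if and only if $Y=\operatorname{diag}(Y_1,\ldots,Y_v)$. For such $Y$, the block $(i,j)$ of $R_2(Y)$ is the difference of the two sides of (17). By (3), this proves Part 1.

For Part 2, the matrices of Step 2 give $\|Y\|=O(m^{-1/2})$, $R_1(Y)=0$ and $\|R_2(Y)\|\le v\lambda\epsilon$. For large $m$, we obtain $\|Y\|\le\frac1{10}$ and, by (3), $\delta(\mathcal G(Y))\le\epsilon$. ∎

## References

[1] G. O. Berger, R. M. Jungers and Z. Wang, "Data-driven invariant subspace identification for black-box switched linear systems," arXiv:2209.05320, 2022.

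[2] J. Kenanian, A. Balkan, R. M. Jungers and P. Tabuada, "Data driven stability analysis of black-box switched linear systems," *Automatica*, vol. 109, 2019.

[3] R. M. Jungers, *The Joint Spectral Radius: Theory and Applications*. Springer, 2009.

[4] G. W. Stewart, "Error and perturbation bounds for subspaces associated with certain eigenvalue problems," *SIAM Review*, vol. 15, 1973.

[5] M. Karow and D. Kressner, "On a perturbation bound for invariant subspaces of matrices," *SIAM J. Matrix Anal. Appl.*, vol. 35, 2014.

[6] I. Gohberg, P. Lancaster and L. Rodman, *Invariant Subspaces of Matrices with Applications*. Wiley, 1986.

[7] A. Minenkova, E. Nitch-Griffin and V. Olshevsky, "Backward stability of the Schur decomposition under small perturbation," arXiv:2108.02312, 2021.

[8] T. Košir and B. Plestenjak, "On stability of invariant subspaces of commuting matrices," *Linear Algebra Appl.*, vol. 342, 2002.

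[9] K. Kurdyka and S. Spodzieja, "Separation of real algebraic sets and the Łojasiewicz exponent," *Proc. Amer. Math. Soc.*, vol. 142, 2014. Corollary 6 is restated as (KS6) in arXiv:1412.5088.

[10] G. Jeronimo, D. Perrucci and E. Tsigaridas, "On the minimum of a polynomial function on a basic closed semialgebraic set and applications," *SIAM J. Optim.*, vol. 23, 2013. Numbering as in arXiv:1112.0544.

[11] M. Reineke, "Every projective variety is a quiver Grassmannian," *Algebr. Represent. Theory*, vol. 16, 2013.

[12] J. F. Sturm, "Error bounds for linear matrix inequalities," *SIAM J. Optim.*, vol. 10, 2000.

[13] V. Strassen, "Relative bilinear complexity and matrix multiplication," *J. Reine Angew. Math.*, vol. 375/376, 1987.

[14] J. Schwinger, "Unitary operator bases," *Proc. Natl. Acad. Sci. USA*, vol. 46, 1960.
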